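# Minimax Estimation of Distances on a Randomly Sampled Surface

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider the estimation of the intrinsic distances between $n$ points drawn from a Lipschitz density on an unknown $C^2$ submanifold of dimension $k\ge2$. Measuring distances on a reconstructed surface gives an error of order $(\log n/n)^{2/k}$. We improve this by a power of $n$ and show that the new exponent is optimal. Up to logarithmic factors, the minimax rate for the largest error is $n^{-7/6}$ when $k=2$ and $n^{-4(k+2)/(k(2k+3))}$ when $k\ge3$. The upper and lower bounds match at every length scale above the sample spacing.

## 1 Introduction

When data lie on a surface, the natural dissimilarity between two observations is the length of a shortest path joining them within the surface. These lengths are the input of Isomap [18] and of many methods for clustering and averaging. The surface is rarely known, so they have to be estimated from the data. We ask how accurately this can be done when the points are drawn at random.

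### 1.1 Existing error bounds

Let $x_1,\dots,x_n$ lie on a $k$-dimensional $C^2$ submanifold $\mathcal M\subset\mathbb R^d$ with intrinsic distance $\mathsf d_{\mathcal M}$, and write $d_{ij}=\mathsf d_{\mathcal M}(x_i,x_j)$. For shortest paths in a neighborhood graph, error bounds go back to Bernstein et al. [6]; see also [3]. On an $\varepsilon$-covering of $\mathcal M$, that method attains a relative error in $O(\varepsilon)$, which Taupin [17] establishes for all sets with positive reach.

Arias-Castro and Chau [4, Th 3.3] instead measure distances on a surface interpolating the points, and obtain
$$|\hat d_{ij}-d_{ij}|\le C\varepsilon^2d_{ij},\qquad\forall i,j.\tag{1.1}$$
They show that this cannot be improved when the points form a grid. A random sample has covering radius of order
$$\varepsilon:=(\log n/n)^{1/k},$$
and $\varepsilon$ has this meaning from now on.

For random samples from a $C^q$ submanifold, Aamari, Berenfeld and Levrard [1, Sec 5] bound the largest relative error by $O(\varepsilon^q)$, and prove that this is optimal up to logarithmic factors. For $q=2$ they recover (1.1). Their lower bound concerns the worst relative error over all pairs, including very close ones. It leaves open how well distances of a given size can be estimated, and in particular the optimal additive error.

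### 1.2 A new error bound

Fix $d>k\ge2$ and $A>1$. Call a set in $\mathbb R^d$ *admissible* if it is a compact connected $k$-dimensional $C^2$ submanifold without boundary whose reach is at least $1/A$.

**Assumption 1.1.** $\mathcal M$ is admissible. The points $x_1,\dots,x_n$ are iid with a density $p$ with respect to the volume measure of $\mathcal M$, where $1/A\le p\le A$ and $p$ is $A$-Lipschitz.

Neither $\mathcal M$ nor $p$ is known. Define
$$\mu:=\min\{2k+3,\,4k-2\},\qquad \mathrm{err}(t):=\varepsilon^2t\,\min\big\{1,(\log n)^5(\varepsilon/t)^{2/\mu}\big\}.$$
We define estimates that satisfy, with high probability,
$$|\hat d_{ij}-d_{ij}|\le C\,\mathrm{err}(d_{ij}),\qquad\forall i,j.\tag{1.2}$$
This contains (1.1) for such samples, and gains a power of $\varepsilon/d_{ij}$ with no additional smoothness of $\mathcal M$. We also show that (1.2) is optimal up to logarithmic factors at every scale between $\varepsilon(\log n)^C$ and $1$, even for uniform samples. In particular, up to such factors, the minimax rate for $\max_{i,j}|\hat d_{ij}-d_{ij}|$ is
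$$n^{-7/6}\quad(k=2),\qquad\qquad n^{-\frac{4(k+2)}{k(2k+3)}}\quad(k\ge3),$$
where (1.1) gives $n^{-2/k}$. Randomness is needed for this gain, by the grid example of [4]. So is some regularity of $p$, by Proposition 4.4.

The method corrects the estimator of [4]. We cut a shortest path on the reconstructed surface into $N$ pieces of length about $\varepsilon$. On each piece, the correction involves a quadratic functional of the unknown surface. After rescaling, it can be estimated at resolution $\sigma$ with bias about $\sigma^2$ and variance about $\sigma^{4-\mu}$. This uses unusually close pairs of points and, when $k=2$, nearly collinear triples. Averaging over the pieces divides the variance by $N$, which leads to $\sigma^\mu\asymp1/N$. The true shortest path must be located at the same resolution, and we do that by gradient descent.

*Remark 1.2.* Several of the tools come from functional estimation. Estimating quadratic functionals from close pairs is classical [7], and Shen et al. [15] use close pairs to estimate a regression variance faster under a random design than on a grid. See [5, 9] for recent work on that problem. The truncated product kernel in Section 3.3 follows Smolyak [16], and a related truncation appears in [14]. The moment matching in Section 4.4 follows [13].

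### 1.3 Content

Section 2 gathers preliminary results. Section 3 defines the estimator and proves (1.2). Section 4 proves the information bounds. Section 5 is a short discussion.

## 2 Preliminaries

Throughout, $C,c>0$ and the constants implicit in $O(\cdot)$ and $\asymp$ depend only on $k,d,A$, and $n$ is large. We write $|\cdot|$ for the Euclidean and operator norms. Points of $\mathbb R^k$ are written $z=(s,y)\in\mathbb R\times\mathbb R^{k-1}$, and *the axis* is the line $y=0$, spanned by $e_1$. In any dimension, $\chi$ is a fixed smooth radial function with values in $[0,1]$, equal to $1$ on $B(0,1)$ and to $0$ outside $B(0,2)$.

### 2.1 Reach, tangent spaces, and metric projection

The following facts are standard; see [10, Th 4.8, 4.18] and [2, 8, 12].

**Lemma 2.1.** *Let $\mathcal S$ be admissible, let $P_x$ be the orthogonal projector onto its linear tangent space at $x$, and let $P_x^\perp=I-P_x$.*

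(a) *For $x,x'\in\mathcal S$, $|P_x^\perp(x'-x)|\le\frac A2|x'-x|^2$ and $|P_x-P_{x'}|\le C|x-x'|$.*

(b) *For $r\le1/(2A)$, on the $r$-neighborhood of $\mathcal S$, the metric projection $\pi$ is $C^1$ and $(1-Ar)^{-1}$-Lipschitz, and $\nabla\pi(x)=P_{\pi(x)}+O(r)$.*

(c) *A unit-speed shortest path $\gamma$ on $\mathcal S$ is $C^2$, with $\ddot\gamma$ normal to $\mathcal S$ and $|\ddot\gamma|\le A$.*

(d) *There is a constant $r_0>0$ with the following property. Let $x\in\mathcal S$, and let $R$ be a $d\times k$ matrix with orthonormal columns and $\theta:=|RR^\top-P_x|\le1/10$. Then there is a $C^2$ map $F:B(0,r_0)\to\ker R^\top$ with $F(0)=0$, $|\nabla F(0)|\le C\theta$ and $|\nabla^2F|\le C$, whose graph $\{x+Rz+F(z)\}$ lies in $\mathcal S$ and contains $\mathcal S\cap B(x,r_0)$.*

The formula for $\nabla\pi$ comes from differentiating $P_{\pi(x)}(x-\pi(x))=0$. By (d), under Assumption 1.1 a ball of radius $r\le r_0$ centered on $\mathcal M$ has probability $\asymp r^k$. Consequently, $\mathcal M$ has intrinsic diameter at most $C$.

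### 2.2 Surface reconstruction

The next result is essentially [4, Prop 3.2, Th 3.3]. We include a proof because we need uniform constants.

**Lemma 2.2.** *Let $\mathcal M$ and $\hat{\mathcal M}$ be admissible, and suppose that a subset of $\mathcal M\cap\hat{\mathcal M}$ is an $\eta$-covering of both, with $\eta\le c$. Then every point of either surface is within $C\eta^2$ of a point of the other, and the tangent projectors at these two points differ by at most $C\eta$. Moreover, $|\mathsf d_{\mathcal M}-\mathsf d_{\hat{\mathcal M}}|\le C\eta^2\mathsf d_{\hat{\mathcal M}}$ on $\mathcal M\cap\hat{\mathcal M}$.*

*Proof.* Let $x$ belong to the covering. The norm $\theta:=|P_x-\hat P_x|=|\hat P_x^\perp P_x|$ is attained at a unit vector $v$ tangent to $\mathcal M$. By Lemma 2.1(d), some point $x'$ of the covering is within $2\eta$ of $x+4\eta v$. Hence
$$|\hat P_x^\perp P_x(x'-x)|\ge4\eta\theta-2\eta\theta.$$
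The left side is $O(\eta^2)$ by Lemma 2.1(a) applied to both surfaces, so $\theta\le C\eta$. Near $x$, both surfaces are therefore graphs over the same plane, of maps that are $O(\eta^2)$ on $B(0,\eta)$. With Lemma 2.1(a), this gives the first claim. For the second, project shortest paths from each surface onto the other and use Lemma 2.1(b). ∎

### 2.3 Energy of a curve

The squared distance between two points is the least energy $\int_0^1|\dot\gamma|^2$ of a curve joining them. If $f$ is $C^2$ and $v$ is Lipschitz on an interval, integration by parts gives
$$\int|\dot f+\dot v|^2-\int|\dot f|^2=\int|\dot v|^2+2\big[\dot f\cdot v\big]-2\int\ddot f\cdot v,\tag{2.1}$$
where the bracket is the boundary term.

**Lemma 2.3.** *Let $U:B(0,10)\subset\mathbb R^k\to\mathbb R^d$ satisfy $\|U\|_{C^2}\le C$, and define*
$$J_U(y):=\int_0^1|\partial_sU(s,y)|^2\,ds.$$
*On $|y|\le3$, both $J_U$ and $\nabla J_U$ are $O(1)$ and $O(1)$-Lipschitz.*

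*Proof.* Apply (2.1) with $f=U(\cdot,y)$ and $v=U(\cdot,y'')-U(\cdot,y)$. Uniformly over $|y|,|y''|\le9$, we get
$$J_U(y'')=J_U(y)+G(y)\cdot(y''-y)+O(|y''-y|^2),$$
where $G=2[\partial_sU\cdot\partial_yU]_0^1-2\int_0^1\partial_s^2U\cdot\partial_yU$ is bounded. Comparing the expansions around $y$ and $y'$, at all $y''$ within $|y-y'|$ of $y'$, gives $|G(y)-G(y')|\le C|y-y'|$. ∎

### 2.4 Poisson sums

For a Poisson process $\Pi$ with intensity $\lambda$, the Mecke formula [11, Th 4.4] states that
$$\mathbb E\sum F(z_1,\dots,z_r,\Pi)=\int\mathbb EF\big(z_1,\dots,z_r,\Pi\cup\{z_1,\dots,z_r\}\big)\prod_i\lambda(z_i)\,dz_i,$$
where the sum is over ordered $r$-tuples of distinct points of $\Pi$.

**Lemma 2.4.** *Let $\Pi$ have intensity $\lambda_0(1+O(\delta))$ on $B(0,5)\subset\mathbb R^k$, where $\lambda_0\asymp1$ and $\delta\le1$. For a function $H$ of $r\le3$ points, set $\hat H=\lambda_0^{-r}\sum H(z_1,\dots,z_r)$. Then*
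$$\Big|\mathbb E\hat H-\int H\Big|\le C\delta\|H\|_1,\qquad\mathbb E\hat H^2\le C\|H\|_2^2.$$

*Proof.* Apply the Mecke formula to $\hat H$, and to the Cauchy–Schwarz bound $\hat H^2\le\lambda_0^{-2r}(\#\Pi)^r\sum H^2$. ∎

## 3 Minimax metric estimation

### 3.1 Metric estimation by correcting a reconstruction

**Theorem 3.1.** *There are a constant $C$ and a randomized estimator, both depending only on $k,d,A$, such that under Assumption 1.1 and for $n\ge C$, the bound (1.2) holds with probability at least $1-1/n$.*

The main work concerns distances smaller than a constant.

**Proposition 3.2.** *There is a constant $L_0>0$ such that the following holds. From two given points $a\ne b$ of $\mathcal M$ and $n-2$ iid points with density $p$, one can form $\tilde d\in[0,\infty]$ such that, with probability at least $1-n^{-4}$:*

- *if $\mathsf d_{\mathcal M}(a,b)\le L_0/2$, then $\tilde d<\infty$;*
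- *if $\tilde d<\infty$, then $|\tilde d-\mathsf d_{\mathcal M}(a,b)|\le C\,\mathrm{err}(\mathsf d_{\mathcal M}(a,b))$.*

*Proof of Theorem 3.1.* For each pair $i\ne j$, apply Proposition 3.2 to $x_i,x_j$ and the other points to get $\tilde d_{ij}$, and set $\tilde d_{ii}=0$. With probability at least $1-n^{-2}$ its conclusions hold for all pairs, which we now assume.

Fix a constant integer $K$ such that $\mathcal M$ has intrinsic diameter at most $KL_0/20$. If $\tilde d_{ij}<\infty$, set $\hat d_{ij}=\tilde d_{ij}$. Otherwise, let $\hat d_{ij}$ be the least total $\tilde d$-length of a chain of sample points from $x_i$ to $x_j$ with at most $K+1$ links.

Only the second case needs attention. There $d_{ij}>L_0/2$, so $\mathrm{err}(d_{ij})\asymp\mathrm{err}(1)$. The triangle inequality gives $\hat d_{ij}\ge d_{ij}-C\,\mathrm{err}(1)$.

For the reverse bound, cut a unit-speed shortest path $\gamma$ from $x_i$ to $x_j$ into $K$ equal arcs, and let $r=(C_0\log n/n)^{1/(k-1)}$. By Lemma 2.1(c), the middle third of each arc has Euclidean diameter at least $c$. Its $r$-neighborhood thus contains $c/r$ disjoint balls of radius $r$ centered on $\mathcal M$, and has probability at least $cr^{k-1}$. Condition on $x_i,x_j$ and take a union bound over arcs and pairs. For $C_0$ large, with probability at least $1-n^{-2}$, all these neighborhoods contain sample points.

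Write these points as $\gamma(t_l)+w_l$, with $|w_l|\le r$ and $t_l$ in the $l$th middle third. Let $w$ be piecewise affine with $w(t_l)=w_l$ and $w(0)=w(d_{ij})=0$, so that $|w|+|\dot w|\le Cr$. The curve $\pi(\gamma+w)=:\gamma+v$ passes through the selected points, and $|v|+|\dot v|\le Cr$ by Lemma 2.1(a,b). In particular, consecutive selected points are at distance at most $L_0/2$. By (2.1) and Lemma 2.1(a,c), the length of this curve is at most
$$\int\tfrac12\big(1+|\dot\gamma+\dot v|^2\big)=d_{ij}+\tfrac12\int|\dot v|^2-\int\ddot\gamma\cdot v\le d_{ij}+Cr^2.$$
Finally, $r^2\asymp\varepsilon^{2+2/(k-1)}\le\mathrm{err}(1)$ because $k-1<\mu$. Hence $\hat d_{ij}\le d_{ij}+C\,\mathrm{err}(1)$. ∎

The rest of the section proves Proposition 3.2. The constants below do not depend on $L_0\le1$, which is taken small enough.

### 3.2 A discrete variational problem

Split the $n-2$ points into three parts of size at least $n/4$. By the lower bound on the probability of balls and a union bound over a net, the first part is a $C_1\varepsilon$-covering of $\mathcal M$ with probability at least $1-n^{-5}$. We condition on such a first part.

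As in [4], select an admissible $\hat{\mathcal M}$ that contains $a$, $b$ and the first part, and for which that part is a $C_1\varepsilon$-covering. One exists, namely $\mathcal M$. Set $L=\mathsf d_{\hat{\mathcal M}}(a,b)$. By Lemma 2.2,
$$|\mathsf d_{\mathcal M}(a,b)-L|\le C_2\varepsilon^2L.\tag{3.1}$$
If $L>L_0$ we return $\infty$, and if $L<\varepsilon\log n$ we return $L$. In both cases (3.1) gives the conclusions of the proposition. Otherwise, set
$$N=\lfloor L/(\varepsilon\log n)\rfloor,\qquad h=L/N\asymp\varepsilon\log n.$$

Let $\hat\gamma:[0,L]\to\hat{\mathcal M}$ be a unit-speed shortest path from $a$ to $b$. Let $R(t)\in\mathbb R^{d\times k}$ be a parallel orthonormal tangent frame along it, whose first column is the velocity. Then $|\dot R|\le C$ and $R^\top\dot R=0$, so $R(t)^\top\dot R(t+\delta)=O(|\delta|)$. Integrating,
$$R(t)^\top R(t+\delta)=I+O(\delta^2),\qquad R(t)^\top\big(\hat\gamma(t+\delta)-\hat\gamma(t)\big)=\delta e_1+O(|\delta|^3).\tag{3.2}$$

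For $q=0,\dots,N$, put $\hat x_q=\hat\gamma(qh)$ and $R_q=R(qh)$. By Lemmas 2.2 and 2.1(d), the true surface has a chart
$$\Psi_q(z)=\hat x_q+hR_qz+h^2U_q(z),\quad|z|\le10,\qquad R_q^\top U_q=0,\quad\|U_q\|_{C^2}\le C.$$
Its image is $\{x\in\mathcal M\cap B(\hat x_q,11h):|R_q^\top(x-\hat x_q)|\le10h\}$. We can therefore tell which sample points lie in it, and each of them reveals a pair $(z,U_q(z))$.

Consider the cross-sections $\Gamma_q(y)=\Psi_q(0,y)$, and note that $\Gamma_0(0)=a$ and $\Gamma_N(0)=b$. For $|y|\le3$, the coordinates of $\Gamma_{q+1}(y)$ in the chart $\Psi_q$ are $(1,y)+h^2\Lambda_q(y)$, where
$$\Lambda_q(y)=\frac{R_q^\top(\hat x_{q+1}-\hat x_q)-he_1}{h^3}+\frac{R_q^\top R_{q+1}-I}{h^2}\,(0,y)+\frac{(R_q-R_{q+1})^\top}{h}\,U_{q+1}(0,y).\tag{3.3}$$
The three fractions are known and bounded. Define
$$w_q(y)=\chi(y)\big[e_1\cdot\Lambda_q(y)+\tfrac12J_{U_q}(y)\big],$$
extended by zero. By Lemma 2.3, $w_q$ and $\nabla w_q$ are $O(1)$ and $O(1)$-Lipschitz on $\mathbb R^{k-1}$.

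Let $\mathcal Y$ be the space of sequences $\mathbf y=(y_0,\dots,y_N)$ in $\mathbb R^{k-1}$ with $y_0=y_N=0$, with the Hilbert norm $\|\mathbf y\|^2=\sum_q|y_{q+1}-y_q|^2$. Note that $\max_q|y_q|\le\sqrt N\|\mathbf y\|$. Define
$$S(\mathbf y)=\tfrac12\|\mathbf y\|^2+h^2\sum_{q=0}^{N-1}w_q(y_q).$$
A minimizer $\mathbf y^*$ exists, and $S(\mathbf y^*)\le S(0)$ implies $\|\mathbf y^*\|^2\le CNh^2$.

**Lemma 3.3.** *We have $\mathsf d_{\mathcal M}(a,b)=L+hS(\mathbf y^*)+O(h^3)$.*

*Proof.* *One step.* Let $|y|,|y'|\le1$ and $\delta=|y'-y|$. In the chart $\Psi_q$, the vector from $\Gamma_q(y)$ to $\Gamma_{q+1}(y')$ is $v=(1,y'-y)+h^2\Lambda_q(y')$. The straight segment shows that these points are at distance at most $4h$, so a shortest path stays in the chart. Write it as $\Psi_q\circ\zeta$, with constant speed on $[0,1]$. Its energy is
$$h^2\int|\dot\zeta|^2+h^4\int|\nabla U_q(\zeta)\dot\zeta|^2.$$
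Comparison with the segment gives $\int|\dot\zeta-v|^2=\int|\dot\zeta|^2-|v|^2\le Ch^2$. So the second integral differs by $O(h)$ from its value on the segment, which is $J_{U_q}(y)+O(\delta+h^2)$. The first integral is at least $|v|^2$, with equality on the segment. Expanding $|v|^2$, we obtain
$$h^{-2}\mathsf d_{\mathcal M}\big(\Gamma_q(y),\Gamma_{q+1}(y')\big)^2=1+\delta^2+2h^2w_q(y)+O(h^2\delta+h^3).\tag{3.4}$$

*Upper bound.* Suppose that $\max_q|y_q|\le1$ and $\|\mathbf y\|^2\le CNh^2$. Taking square roots in (3.4) and summing gives
$$\sum_q\mathsf d_{\mathcal M}\big(\Gamma_q(y_q),\Gamma_{q+1}(y_{q+1})\big)=L+hS(\mathbf y)+O(h^3).\tag{3.5}$$
Indeed, the remainder is at most $Ch(\|\mathbf y\|^4+h^2\sqrt N\|\mathbf y\|+Nh^3)$, and $Nh=L\le1$. Since $\max_q|y^*_q|\le CL\le1$, we may take $\mathbf y=\mathbf y^*$, and the triangle inequality gives the upper bound.

*Lower bound.* Let $\gamma:[0,L]\to\mathcal M$ be a constant-speed shortest path from $a$ to $b$, and let $v=\gamma-\hat\gamma$. The speed is $1+O(h^2)$ by (3.1). As $\gamma$ stays within $Ch^2$ of $\hat{\mathcal M}$, Lemma 2.1(a,c) gives $|\ddot{\hat\gamma}\cdot v|\le C(h^2+|v|^2)$. By (2.1),
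$$\int|\dot v|^2\le CLh^2+C\int|v|^2\le CLh^2+CL^2\int|\dot v|^2.$$
For $L_0$ small, it follows that $\max|v|\le CLh\le h/10$.

Let $0<q<N$. By (3.2), as $t$ runs through $[qh-h/4,qh+h/4]$, the first coordinate of $\gamma(t)$ in the chart $\Psi_q$ changes sign, while the remaining ones have norm at most $1$. So $\gamma$ visits, in order, points $\Gamma_q(y_q)$ with $|y_q|\le1$. For this $\mathbf y$, the left side of (3.5) equals $\mathsf d_{\mathcal M}(a,b)\le L+CNh^3$. By (3.4), it is also at least $L+ch\|\mathbf y\|^2-CNh^3$. Hence $\|\mathbf y\|^2\le CNh^2$, so (3.5) applies, and we conclude with $S(\mathbf y)\ge S(\mathbf y^*)$. ∎

### 3.3 Estimating the energy along a segment

To estimate $w_q(y)$, it is enough to estimate $U_{q+1}(0,y)$ and $J_{U_q}(y)$. After a translation, we may take $y=0$.

**Proposition 3.4.** *Let $\sigma\le1/16$ be a power of $1/4$, and let $\ell=\log(1/\sigma)$. Suppose that $U:B(0,5)\to\mathbb R^d$, with $\|U\|_{C^2}\le C$, is observed at the points of a Poisson process with intensity $\lambda_0(1+O(\sigma^2))$, where $\lambda_0\asymp1$ is known. Then $U(0)$ and $J_U(0)$ have estimators with bias $O(\ell\sigma^2)$ and variance $O(\ell^2\sigma^{4-\mu})$.*

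By Lemma 2.4, it suffices to find functions $H$ of at most three points, computable from these points and the values of $U$ there, such that
$$\sum_H\int H=\text{target}+O(\ell\sigma^2),\qquad\sum_H\|H\|_1\le C\ell,\qquad\sum_H\|H\|_2\le C\ell\sigma^{2-\mu/2}.\tag{3.6}$$

Let $\phi$ be a smooth even function supported in $[-1/k,1/k]$, with $\int\phi=1$ and $\int t^2\phi(t)\,dt=0$. Put $\phi_t=t^{-1}\phi(\cdot/t)$ and $\Phi=\phi_\sigma^{\otimes k}$. For the target $U(0)$, take $H=\Phi U$, coordinate by coordinate. Then $\|H\|_2^2\le C\sigma^{-k}$, and (3.6) holds because $k\le\mu-4$. We turn to $J_U(0)$.

#### 3.3.1 Case $k\ge3$

The convolution $V=\Phi*U$ satisfies $|V-U|\le C\sigma^2$ and $|\partial_s(V-U)|\le C\sigma$. By (2.1),
$$J_U(0)+O(\sigma^2)=J_V(0)=\iint K(z,z')\,U(z)\cdot U(z')\,dz\,dz',$$
where $K(z,z')=\int_0^1(\partial_s\Phi)(te_1-z)\,(\partial_s\Phi)(te_1-z')\,dt$. As $K$ integrates to zero in each variable, the double integral equals $\int H$ for
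$$H(z,z')=-\tfrac12K(z,z')\,|U(z)-U(z')|^2.$$
On the support of $K$, the point $z$ is within $\sigma$ of the segment $[0,1]e_1$, and $|z-z'|\le2\sigma$. This support has measure $O(\sigma^{2k-1})$. Also $|K|\le C\sigma^{-2k-1}$, so $|H|\le C\sigma^{1-2k}$. Thus $\|H\|_1\le C$ and $\|H\|_2^2\le C\sigma^{1-2k}=C\sigma^{4-\mu}$, which gives (3.6).

#### 3.3.2 Case $k=2$

Here $\mu=6$. Let $f(s)=\int\phi_\sigma(y)U(s,y)\,dy$. Then $|\ddot f|\le C$, $f=U(\cdot,0)+O(\sigma^2)$ and $\dot f=\partial_sU(\cdot,0)+O(\sigma)$. By (2.1), $\int_0^1|\dot f|^2=J_U(0)+O(\sigma^2)$. For $s<s'$, define
$$e(s,s')=\frac{|f(s')-f(s)|^2}{s'-s}=\int_s^{s'}|\dot f|^2+O\big((s'-s)^3\big).$$
For a finite set $Q\subset\mathbb R$, let $e(Q)$ be the sum of $e(s,s')$ over consecutive points of $Q$.

We average over auxiliary random partitions. Let $\xi_0,\xi_1$ be uniform in windows of width $\sigma/8$ centered at $0$ and $1$. Put $\tau=\sqrt\sigma$. For dyadic $t\in[\sigma,\tau]$, let $Q_t$ consist of $\xi_0,\xi_1$ and one uniform point in each window of width $t/8$ centered at $(l-\frac12)t$, for $l=1,\dots,1/t$. All these points are independent. Since $|\dot f|^2$ is Lipschitz and $\xi_0,\xi_1$ have means $0,1$,
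$$J_U(0)+O(\sigma^2)=\mathbb Ee(Q_\sigma)=\mathbb Ee(Q_\tau)+\sum_{\sigma\le t<\tau}\mathbb E\big[e(Q_t)-e(Q_{2t})\big].\tag{3.7}$$
We represent the differences with triples of points, and the first term with pairs.

*Triples.* Fix $t<\tau$. The windows of $Q_t\cup Q_{2t}$ are disjoint, with gaps $\asymp t$. Pass from $Q_{2t}$ to $Q_t$ by inserting the new points one at a time, and then deleting the old interior points one at a time. Each of these $O(1/t)$ steps concerns a point $s_1=(1-\theta)s_0+\theta s_2$ and its two neighbors $s_0<s_2$, both at distance $\asymp t$ from it. The step changes $e$ by
$$\pm\frac{|D_0|^2}{\theta(1-\theta)(s_2-s_0)},\qquad D_0:=f(s_1)-(1-\theta)f(s_0)-\theta f(s_2)=O(t^2).$$

For $|y|,|y'|\le\sigma$ and $|v|\le t^2\le\sigma$, consider the nearly collinear points
$$z_0=(s_0,y),\qquad z_1=\big(s_1,(1-\theta)y+\theta y'+v\big),\qquad z_2=(s_2,y'),$$
and set $D=U(z_1)-(1-\theta)U(z_0)-\theta U(z_2)$. Write $g_i=\partial_yU(s_i,0)$. A Taylor expansion in the second coordinate gives $D=D_0+D_1+O(\sigma^2)$, where
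$$D_1=(1-\theta)(g_1-g_0)y+\theta(g_1-g_2)y'+g_1v=O(t\sigma+t^2)=O(t^2).$$
So $|D|\le Ct^2$ and $|D|^2=|D_0+D_1|^2+O(t^2\sigma^2)$. With $\rho$ the joint density of $(s_0,s_1,s_2)$, define
$$H(z_0,z_1,z_2)=\pm\rho(s_0,s_1,s_2)\,\phi_\sigma(y)\phi_\sigma(y')\phi_{t^2}(v)\,\frac{|D|^2}{\theta(1-\theta)(s_2-s_0)}.$$
The first two moments of $\phi$ vanish and $D_1$ is linear in $(y,y',v)$. Hence $\int H$ equals the expected change in $e$, up to $O(t\sigma^2)$. Moreover,
$$\|H\|_1\le Ct^3,\qquad\|H\|_2^2\le Ct^4\sigma^{-2}\|\rho\|_2^2.$$
If the step involves neither $\xi_0$ nor $\xi_1$, then $\|\rho\|_2^2\asymp t^{-3}$ and $\|H\|_2^2\le Ct\sigma^{-2}$. The $O(1)$ other steps involve exactly one of them. For those, $\|\rho\|_2^2\asymp t^{-2}\sigma^{-1}$ and $\|H\|_2^2\le Ct^2\sigma^{-3}\le C\sigma^{-2}$.

Different steps have different middle windows, so their functions have disjoint supports. Their sum therefore represents $\mathbb E[e(Q_t)-e(Q_{2t})]$ up to $O(\sigma^2)$, with $L^1$ norm $O(1)$ and $L^2$ norm $O(1/\sigma)$. There are $O(\ell)$ values of $t$, as (3.6) allows.

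*Pairs.* Let $s<s'$ be consecutive in $Q_\tau$, and let $G(y,y')=|U(s,y)-U(s',y')|^2$. Since $U(s,y)-f(s)=y\,\partial_yU(s,0)+O(\sigma^2)$ for $|y|\le\sigma$, we have $\int\phi_\sigma(y)|U(s,y)-f(s)|^2dy=O(\sigma^3)$. The same holds at $s'$, and so
$$\iint(\phi_\sigma\otimes\phi_\sigma)\,G=|f(s)-f(s')|^2+O(\sigma^3).$$

We now remove from $\phi_\sigma\otimes\phi_\sigma$ the terms that are too concentrated. Define $m$ by $2^m\sigma=\tau$. Let $\psi_i=\phi_{2^i\sigma}-\phi_{2^{i+1}\sigma}$ for $0\le i<m$, and $\psi_m=\phi_\tau$. Then $\phi_\sigma=\sum_i\psi_i$. Set
$$K=\sum_{i+j\ge m}\psi_i\otimes\psi_j=\sum_{i=0}^m\psi_i\otimes\phi_{2^{m-i}\sigma}.$$
The second expression gives $\|K\|_1\le C\ell$ and $\|K\|_2^2\le C\ell^2/(\tau\sigma)$. If $i+j<m$, both $\psi_i$ and $\psi_j$ annihilate affine functions, so
$$\iint(\psi_i\otimes\psi_j)\,G=-2\Big(\int\psi_i\,U(s,\cdot)\Big)\cdot\Big(\int\psi_j\,U(s',\cdot)\Big)=O(4^{i+j}\sigma^4).$$
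These omitted terms add up to $O(\ell4^m\sigma^4)=O(\ell\sigma^3)$.

With $\rho$ now the density of $(s,s')$, define
$$H\big((s,y),(s',y')\big)=\rho(s,s')K(y,y')G(y,y')/(s'-s).$$
Then $\int H=\mathbb Ee(s,s')+O(\ell\sigma^3/\tau)$. As $G\le C\tau^2$ on the support, $\|H\|_1\le C\ell\tau$ and $\|H\|_2^2\le C\ell^2(\tau/\sigma)\|\rho\|_2^2$. Here $\|\rho\|_2^2\asymp\tau^{-2}$, except for the two end intervals, where $\|\rho\|_2^2\asymp(\tau\sigma)^{-1}$.

The $O(1/\tau)$ intervals give functions with disjoint supports. Since $\tau^2=\sigma$, their sum represents $\mathbb Ee(Q_\tau)$ up to $O(\ell\sigma^2)$, with $L^1$ norm $O(\ell)$ and $L^2$ norm $O(\ell/\sigma)$. In view of (3.7), this proves (3.6) and Proposition 3.4. ∎

### 3.4 Estimating the distances

*Proof of Proposition 3.2.* We continue in the setting of Section 3.2. Let $\sigma$ be the largest power of $1/4$ not exceeding $N^{-1/\mu}/16$. Then $\sigma^{-\mu}\asymp N$, $\ell\le C\log n$, and $\sigma^2\ge c\varepsilon^{1/3}$ because $\mu\ge6$.

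*The density.* Let $\hat p_q$ be the fraction of the second part of the sample that falls in $B(\hat x_q,\sqrt\varepsilon)$, divided by the volume of a $k$-dimensional ball of that radius. By Lemmas 2.1(d) and 2.2 and the Lipschitz condition, its mean is within $O(\sqrt\varepsilon)$ of every value of $p$ on the image of $\Psi_q$. By Bernstein's inequality, with probability at least $1-n^{-5}$, all the $\hat p_q$ are within $O(\varepsilon^{k/4})$ of their means. We condition on such a second part. Then $p=\hat p_q(1+O(\sigma^2))$ on the image of $\Psi_q$.

*Batches.* Cut the third part into batches whose sizes are independent Poisson variables with mean $h^{-k}\le n/(\log n)^3$. We will use $O(\log^2n)$ batches, so the points run out with probability at most $e^{-cn}$. We may thus analyze the procedure as if the supply were unlimited. The batches are then independent Poisson processes. In the chart $\Psi_q$, each has intensity $\hat p_q(1+O(\sigma^2))$.

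Fix any points $y_0,\dots,y_{N-1}$. From one batch, (3.3) and Proposition 3.4 give estimates $\hat w_q$ of $w_q(y_q)$ with bias $O(\ell\sigma^2)$ and variance $O(\ell^2N\sigma^4)$. (We take $\hat w_q=0$ if $|y_q|>2$.) The estimate $\hat w_q$ only uses points in $B(\hat x_q,12h)$. For $L_0$ small, (3.2) gives $|\hat x_q-\hat x_{q'}|\ge|q-q'|h/2$, so $\hat w_q$ and $\hat w_{q'}$ are independent when $|q-q'|>50$. For any index set $I$, it follows that
$$\mathbb E\Big|\sum_{q\in I}\big(\hat w_q-w_q(y_q)\big)\Big|^2\le C\ell^2N^2\sigma^4.\tag{3.8}$$
Let $\hat g_q$ be the vector of finite differences of these estimates, with step $\sigma$ in each coordinate. As $\nabla w_q$ is Lipschitz, (3.8) implies
$$\mathbb E\Big|\sum_{q\in I}\big(\hat g_q-\nabla w_q(y_q)\big)\Big|^2\le C\ell^2N^2\sigma^2.\tag{3.9}$$

*Gradient descent.* For $\mathbf g=(g_q)_{0<q<N}$, let $\mathcal G\mathbf g\in\mathcal Y$ represent the linear form $\mathbf y\mapsto\sum_qg_q\cdot y_q$. Summation by parts gives
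$$\|\mathcal G\mathbf g\|^2\le\sum_{l=0}^{N-1}\Big|\sum_{q>l}g_q\Big|^2.\tag{3.10}$$
The gradient of $S$ in $\mathcal Y$ is $\mathbf y-T(\mathbf y)$, where $T(\mathbf y)=-h^2\mathcal G\big((\nabla w_q(y_q))_q\big)$. By (3.10),
$$\|T(\mathbf y)-T(\mathbf y')\|\le Ch^2N^{3/2}\max_q|y_q-y_q'|\le CL^2\|\mathbf y-\mathbf y'\|\le\tfrac12\|\mathbf y-\mathbf y'\|.$$
The gradient is thus $\frac32$-Lipschitz and vanishes at $\mathbf y^*$. So $T(\mathbf y^*)=\mathbf y^*$ and $0\le S(\mathbf y)-S(\mathbf y^*)\le\|\mathbf y-\mathbf y^*\|^2$.

Start from $\mathbf y^0=0$ and iterate $\mathbf y^{j+1}=-h^2\mathcal G\hat{\mathbf g}$, with $\hat{\mathbf g}$ computed at $\mathbf y^j$ from a fresh batch. Let $E_j=(\mathbb E\|\mathbf y^j-\mathbf y^*\|^2)^{1/2}$. Applying (3.9) conditionally on the past, and then (3.10), we get
$$E_{j+1}\le\tfrac12E_j+C\ell h^2N^{3/2}\sigma,\qquad E_0\le Ch\sqrt N.$$
Since $Nh\le1$, after $j=\lceil\log_2n\rceil$ steps we have $E_j^2\le C\ell^2h^2N\sigma^2$.

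Using one more batch at $\mathbf y^j$, set $\hat S=\frac12\|\mathbf y^j\|^2+h^2\sum_q\hat w_q$. By (3.8),
$$\mathbb E|\hat S-S(\mathbf y^*)|\le E_j^2+C\ell h^2N\sigma^2\le C\ell^2h^2N\sigma^2.$$

*Conclusion.* Let $\bar S$ be the median of $\lceil C\log n\rceil$ independent copies of $\hat S$. By the inequalities of Markov and Hoeffding, $|\bar S-S(\mathbf y^*)|\le C\ell^2h^2N\sigma^2$ with probability at least $1-n^{-5}$. On that event, Lemma 3.3 gives
$$|L+h\bar S-\mathsf d_{\mathcal M}(a,b)|\le C(\log n)^2h^3N^{1-2/\mu}\le C(\log n)^5\varepsilon^2L(\varepsilon/L)^{2/\mu}.$$
Return the point of $[L-C_2\varepsilon^2L,\,L+C_2\varepsilon^2L]$ nearest to $L+h\bar S$. By (3.1), this does not increase the error and also bounds it by $2C_2\varepsilon^2L$. Finally, $L\asymp\mathsf d_{\mathcal M}(a,b)$, and the exceptional events have total probability at most $n^{-4}$. ∎

## 4 Information bound

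**Theorem 4.1.** *There are $A_0$ and $C$, depending only on $k$, such that the following holds for $A\ge A_0$, $n\ge C$ and $\varepsilon(\log n)^C\le L\le1$. For any estimator, possibly randomized, there is a surface $\mathcal M$ that satisfies Assumption 1.1 with the uniform density and for which, with probability at least $1/4$, some pair $i,j$ has*
$$L\le d_{ij}\le5L\qquad\text{and}\qquad|\hat d_{ij}-d_{ij}|\ge(\log n)^{-6}\,\varepsilon^2L\,(\varepsilon/L)^{2/\mu}.$$

We construct two random surfaces whose distances differ, but whose samples have nearly the same law. It is enough to take $d=k+1$.

Fix a smooth compact convex hypersurface $\mathcal M_0$ containing the flat disc $B(0,10)\times\{0\}$. For a real function $u$ supported in $B(0,2)$, let $\mathcal M_u$ be obtained by replacing the disc with the graph of $u$. The reach is stable under ambient diffeomorphisms that are $C^2$-close to the identity [10, Th 4.19]. So there are $A_0$ and $c_0\le1/6$ such that $\mathcal M_u$, with the uniform density, satisfies Assumption 1.1 whenever $\|u\|_{C^2}\le c_0$ and $A\ge A_0$.

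### 4.1 Distances on a graph

Define
$$\mathcal J(u)=\int(\partial_su)^2(s,0)\,ds,\qquad\Xi(u)=\sup_t\Big|\int_0^t(\partial_s^2u\,\nabla u)(s,0)\,ds\Big|.$$
The first quantity measures the lengthening of the axis. The second controls what a path can gain by leaving the axis.

**Lemma 4.2.** *Suppose that $\|u\|_{C^2}\le c_0$ and that $u$ vanishes outside the slab $0<s<L$, where $L\le1$. Let $r\le L/2$, $a\in[-L,0]\times B(0,r)$ and $b\in[L,2L]\times B(0,r)$, seen as points of $\mathcal M_u$. Then $L\le\mathsf d_{\mathcal M_u}(a,b)\le5L$ and*
$$\bigg|\frac{\mathsf d_{\mathcal M_u}(a,b)^2-|a-b|^2}{b_1-a_1}-\mathcal J(u)\bigg|\le C\big(L\,\Xi(u)^2+r\,\Xi(u)+Lr^2\big).$$

*Proof.* The first claim follows by lifting the segment $[a,b]$ to the graph. It implies that shortest paths stay on the graph.

Write a Lipschitz curve from $a$ to $b$ in the disc as $\zeta+v_0+w$, on $[0,1]$. Here $\zeta(t)=(a_1+t(b_1-a_1),0)$, the function $v_0$ is affine with $|v_0|\le r$, and $w$ vanishes at both ends. Put $v=v_0+w$ and $\alpha=(\int|\dot w|^2)^{1/2}$, so that $|v|\le r+\alpha$. Let $f=u\circ\zeta$ and $g=u\circ(\zeta+v)$. By (2.1), the lifted curve has energy
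$$|a-b|^2+(b_1-a_1)\mathcal J(u)+\alpha^2+\int(\dot g-\dot f)^2-2\int\ddot f\,(g-f).\tag{4.1}$$
We have $|g-f-\nabla u(\zeta)\cdot v|\le c_0|v|^2/2$ and $|\ddot f|\le9c_0L^2$. The primitive of $\ddot f\,\nabla u(\zeta)$ that vanishes at $0$ is bounded by $3L\,\Xi(u)$. Integrating by parts,
$$2\Big|\int\ddot f\,(g-f)\Big|\le CL\,\Xi(u)(r+\alpha)+\tfrac12L^2(r^2+\alpha^2).$$
Minimizing over $\alpha$, the last three terms of (4.1) add up to at least $-CL(L\,\Xi(u)^2+r\,\Xi(u)+Lr^2)$. For the reverse bound, take $w=0$. Then $|\dot g-\dot f|\le CLr$, because $|\nabla u|\le c_0L$ and $|\dot v_0|\le2r$. Dividing by $b_1-a_1\ge L$ finishes the proof. ∎

### 4.2 Two random perturbations

Let $\sigma$ be a small power of $1/2$. For $\omega\in\{0,1\}$ we define a Gaussian field $W^\omega$, supported in $B(0,3/8)$, as the sum of a *mask* and a *signal*. All coefficients below are independent standard Gaussian variables or vectors.

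The mask does not depend on $\omega$. It is
$$\sum_t\sum_o\chi\Big(\frac{z-o}t\Big)\big[t^2\xi_{t,o}+t\,\zeta_{t,o}\cdot(z-o)\big],$$
where $t\in[\sigma,1/16]$ is dyadic and $o\in t\mathbb Ze_1$ with $|o|\le1/4$. The signal is
$$\sum_o\sigma^2\chi\Big(\frac{2(z-o)}\sigma\Big)\big[\xi_o\cos(\omega s/\sigma)+\xi_o'\sin(\omega s/\sigma)\big],$$
where $o\in2\sigma\mathbb Ze_1$ with $|o|\le1/8$. Its terms vanish outside the disjoint open balls $B(o,\sigma)$, which we call *cells*.

The law of the signal at a single point does not depend on $\omega$. On the other hand, each of the $\asymp1/\sigma$ cells has an additional expected energy $\asymp\sigma^3$ along the axis when $\omega=1$. Hence
$$\mathbb E\mathcal J(W^1)-\mathbb E\mathcal J(W^0)\asymp\sigma^2.\tag{4.2}$$

Let $\mathsf H$ denote the Hellinger distance.

**Lemma 4.3.** *Let $\Pi$ be an independent Poisson process on $B(0,1/2)$ with constant intensity at most $C$, and let $\mathbb Q_\omega$ be the law of $\{(z,W^\omega(z)):z\in\Pi\}$. Then $\mathsf H^2(\mathbb Q_0,\mathbb Q_1)\le C\sigma^\mu$.*

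*Proof.* The squared distance is the expectation of the squared distance between the conditional laws given $\Pi$. Call a cell *crowded* if it contains at least two points. If no cell is crowded, the conditional laws coincide. Two or more cells are crowded with probability at most $C(\sigma^{-1}\sigma^{2k})^2=C\sigma^{4k-2}$.

Suppose that exactly one cell $B$ is crowded. The other cells add independent terms with the same law under both hypotheses, and removing them can only increase the distance. The signal in $B$ has the form $\xi g_1^\omega+\xi'g_2^\omega$. Each $g=g_i^\omega$ vanishes outside $B$, is bounded by $\sigma^2$, and is $C\sigma$-Lipschitz.

For a set $Z$, let $\beta(Z)\in[0,\infty]$ be the least number such that each of these four functions agrees on $Z$ with a mask whose coefficient vector has norm at most $\beta(Z)$. If $\beta(\Pi)<\infty$, then on $\Pi$ the mask plus the signal is a mask with coefficients of law $\mathcal N(0,I+v_1v_1^\top+v_2v_2^\top)$, where $|v_i|\le\beta(\Pi)$. The Kullback–Leibler divergence of this law from $\mathcal N(0,I)$ is at most $\frac14(|v_1|^2+|v_2|^2)^2$. So the conditional squared distance is at most $C\min\{1,\beta(\Pi)^4\}$. Summing over cells and using the Mecke formula,
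$$\mathsf H^2(\mathbb Q_0,\mathbb Q_1)\le C\sigma^{4k-2}+C\sigma^{2k-1}\sup_{B,\ z_1\ne z_2\in B}\mathbb E\min\{1,\beta(Z)^4\},\tag{4.3}$$
where $Z=\Pi\cup\{z_1,z_2\}$. We extend $\Pi$ to a homogeneous process on $\mathbb R^k$, which can only increase $\beta(Z)$.

*Interpolation.* Let $32\sigma\le\rho\le1$ and $\nu\ge\sigma$. Suppose that an affine function $\bar g$ with slope at most $\nu$ agrees with $g$ at the points of $Z$ in the open ball $B(z_1,\rho)$. Choose a dyadic $t\in(\rho/32,\rho/16]$, so that $t\ge2\sigma$, and let $o\in t\mathbb Ze_1$ be nearest to the center of $B$.

The function $\chi((\cdot-o)/t)$ equals $1$ on $B$ and vanishes outside $B(z_1,\rho)$. At the points of $Z$ in $B(z_1,\rho)\setminus B$, we have $\bar g=g=0$. Therefore $\chi((\cdot-o)/t)\,\bar g$ agrees with $g$ on all of $Z$. It is a mask with coefficients $\bar g(o)/t^2$ and $\nabla\bar g/t$, of total norm at most $C\nu/\rho$.

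*Tail bound.* Let $z_3$ be the point of $\Pi$ nearest to $z_1$, at distance $r_3$, and let $r_4$ be the distance to the second nearest. Let $\theta\in[0,\pi/2]$ be the angle between the lines $z_1z_2$ and $z_1z_3$. Fix $r\in[32\sigma,1]$.

- If $r_3\ge r$, interpolate at $z_1,z_2$, with $\nu=C\sigma$ and $\rho=r$.
- If $\min\{r_4,1\}\sin\theta\ge r$, interpolate at $z_1,z_2,z_3$, with $\nu=C\sigma/\sin\theta$ and $\rho=\min\{r_4,1\}$.

In either case $\beta(Z)\le C\sigma/r$. The angle $\theta$ is independent of $(r_3,r_4)$ and has density at most $C\theta^{k-2}$. Also $\mathbb P(r_3<r,\,r_4<r')\le C(rr')^k$. Hence
$$\mathbb P\big(\beta(Z)>C\sigma/r\big)\le Cr^k\int_0^{\pi/2}\min\{1,(r/\theta)^k\}\,\theta^{k-2}\,d\theta\le Cr^{2k-1}.$$
Summing over dyadic $r\in[32\sigma,1]$, and using $2k-1\ne4$,
$$\mathbb E\min\{1,\beta(Z)^4\}\le C\sigma^4+C\sum_r(\sigma/r)^4r^{2k-1}\le C(\sigma^4+\sigma^{2k-1}).$$
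Inserting this in (4.3) gives $C(\sigma^{2k+3}+\sigma^{4k-2})\le C\sigma^\mu$. ∎

### 4.3 Proof of Theorem 4.1

Let $N=\lfloor Ln^{1/k}\rfloor$, $h=L/N\asymp n^{-1/k}$ and $\kappa=(\log n)^{-2}$. Let $\sigma$ be the largest power of $1/2$ with $N\sigma^\mu\le c_1$, where $c_1$ is a small constant. Under hypothesis $\omega$, take iid copies $W_1,\dots,W_N$ of $W^\omega$ and set
$$u(z)=\kappa h^2\sum_{q=1}^NW_q\big(z/h-(q-\tfrac12)e_1\big).$$
The summands are supported in disjoint open balls of radius $h/2$, which we call *blocks*. All limits below are uniform in $L$.

There are $O(n)$ Gaussian coefficients, so the event $\mathcal E$ that they are all at most $C\sqrt{\log n}$ in absolute value has probability $1-o(1)$. At any point, $W_q$ involves $O(\log n)$ basis functions, each of bounded $C^2$ norm. On $\mathcal E$ we thus have $\|\kappa W_q\|_{C^2}\le C(\log n)^{-1/2}$, and so $\|u\|_{C^2}\le c_0$. Let $\mathbb P_\omega$ be the law of $n$ uniform points on $\mathcal M_u$, with $u$ drawn under hypothesis $\omega$ conditionally on $\mathcal E$.

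*The two laws are close.* On $\mathcal E$, the area element of the graph is $1+O(h^2)$ on a set of volume $O(Nh^k)$, and equals $1$ elsewhere. Replace the uniform law on $\mathcal M_u$ by the lift of the uniform law on $\mathcal M_0$. For the whole sample, this costs $O(nNh^{k+4})=o(1)$ in squared Hellinger distance. Next, dropping the conditioning on $\mathcal E$ costs $o(1)$ in total variation. Finally, with probability $1-o(1)$, the $n$ points can be extracted from a Poisson sample of mean size $2n$.

In that Poisson sample the blocks are independent, and the points outside the blocks carry no information. By Lemma 4.3, the squared Hellinger distance between the hypotheses is at most $CN\sigma^\mu\le Cc_1$. For $c_1$ small, we conclude that
$$\mathrm{TV}(\mathbb P_0,\mathbb P_1)\le1/4+o(1).\tag{4.4}$$

*The distances differ.* We have $\mathcal J(u)=\kappa^2h^3\sum_q\mathcal J(W_q)$. Let $m_\omega$ be its unconditional mean. By (4.2),
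$$\Delta:=m_1-m_0\asymp\kappa^2h^3N^{1-2/\mu}.$$
The Gaussian variables $\partial_sW^\omega(z)$ have bounded variance, hence so does $\mathcal J(W^\omega)$. As $1-2/\mu\ge2/3$, Chebyshev's inequality gives $\mathcal J(u)=m_\omega+o_P(\Delta)$.

The contribution of a whole block to the integral defining $\Xi(u)$ is $\kappa^2h^2\int(\partial_s^2W_q\nabla W_q)(s,0)\,ds$. Its first coordinate is the integral of a derivative, and vanishes. The other coordinates have mean zero, because the law of $W_q$ is invariant under $y\mapsto-y$. Its second moment is at most $C\kappa^4h^4\log n\le Ch^4$. On $\mathcal E$, part of a block contributes $O(h^2)$. Kolmogorov's maximal inequality then gives $\Xi(u)=O_P(h^2\sqrt N)$.

Let $r=h(\log n/N)^{1/(k-1)}\le h$. The two cylinders in Lemma 4.2 each have probability $\asymp\log n/n$. So with probability $1-o(1)$ they contain sample points, say $a=x_i$ and $b=x_j$ with the smallest indices. The error term in that lemma is
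$$O_P\Big(h^3\sqrt N+h^3N(\log n/N)^{2/(k-1)}\Big).$$
This is $o_P(\Delta)$, since $2/\mu<\min\{1/2,\,2/(k-1)\}$ and $N$ exceeds a large power of $\log n$.

*A test.* Decide that $\omega=1$ when
$$\frac{\hat d_{ij}^{\,2}-|a-b|^2}{b_1-a_1}>\frac{m_0+m_1}2.$$
The error threshold in the theorem is $o(\Delta)$, because $(\varepsilon/h)^{2+2/\mu}\le(\log n)^{7/6}$. If the conclusion of the theorem failed for every $\mathcal M_u$, the two error probabilities of this test would add up to at most $1/2+o(1)$. By (4.4), they add up to at least $3/4-o(1)$, a contradiction. ∎

### 4.4 Rough densities

Without regularity of the density, the exponent given by (1.1) cannot be improved.

**Proposition 4.4.** *Remove the Lipschitz condition from Assumption 1.1, and let $A$ be large enough. For any $\eta>0$ and $n$ large, every estimator satisfies $\max_{i,j}|\hat d_{ij}-d_{ij}|\ge n^{-2/k-\eta}$ with probability at least $1/4$ for some $(\mathcal M,p)$.*

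*Proof.* We may assume $1/k+\eta/3<1/(k-1)$. Let $t=n^{-1/k-\eta/3}$, and fix an integer $m$ such that $t^{-1}(nt^k)^{m+1}\to0$. Choose a signed measure $\nu$ on $m+1$ points of $[1,2]$, with $|\nu|$ a probability measure, $\int d\nu>0$, and $\int f^j\,d\nu(f)=0$ for $1\le j\le m$. It exists because Vandermonde matrices are invertible.

Place $\asymp1/t$ disjoint balls $B(o,t)$, centered on the axis, in the slab $0<s<1$. In each, draw $f$ from $|\nu|$ independently and set $u=c\,\xi t^2\chi(2(\cdot-o)/t)$. Here $\xi$ is the indicator of $\nu(\{f\})>0$ under hypothesis $1$, and of $\nu(\{f\})<0$ under hypothesis $0$. Sample a Poisson process on $\mathcal M_0$ with intensity $2n/\mathrm{vol}(\mathcal M_0)$, multiplied by $f$ in each ball, and lift it to $\mathcal M_u$. Given the values of $f$, with probability $1-o(1)$ this supplies $n$ iid points, from a density bounded above and below independently of $\eta$.

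The data in a ball depend on the hypothesis only through the number $j$ of points in it and, if $j\ge1$, through $\xi$. So for some $\lambda\asymp nt^k$, the total variation distance for one ball is at most
$$\sum_{j\ge1}\Big|\int e^{-\lambda f}\frac{(\lambda f)^j}{j!}\,d\nu(f)\Big|=O(\lambda^{m+1}).$$
Over all the balls, it is $o(1)$.

On the other hand, $\mathcal J(u)$ is a constant multiple of $t^3\sum\xi$. Its means differ by at least $ct^2\int d\nu$, and its standard deviation is $O(t^{5/2})$. By radial symmetry, $\Xi(u)=O(t^2)$. Take $L=1$ and $r=(\log n/n)^{1/(k-1)}=o(t)$ in Lemma 4.2. The two cylinders contain sample points with probability $1-o(1)$, and the error term is $o(t^2)$. Since $n^{-2/k-\eta}=o(t^2)$, the test of Section 4.3 concludes the proof. ∎

## 5 Discussion

Theorems 3.1 and 4.1 determine the minimax exponent for $C^2$ submanifolds in every dimension $k\ge2$ and every codimension. They do not determine the power of the logarithm.

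Our estimator starts from the non-constructive surface of [4], and it uses the value of $A$. The later steps are explicit. It would be useful to base them on a computable reconstruction, and to choose the tuning parameters from the data.
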